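# Minimax rates for composite quantile regression with varying-coefficient models under unmodelled censoring

Claude

*Autonomous unpublished manuscript*

**Keywords:** Composite quantile regression; Covariate-dependent censoring; Curse of dimensionality; Minimax risk; Nearest neighbours

## Abstract

Combining quantile levels is usually regarded as a way to reduce a variance by a constant factor. We show that it can change the rate of convergence when censoring depends on the covariates in an unspecified way. The regression model is assumed at $q$ equally spaced levels. The failure hazard is bounded above and below and is Lipschitz in a metric on the covariates. The censoring hazard is only assumed bounded, and risks are conditional on the design.

For constant coefficients and $q$ at least a power of the sample size $n$, we express the order of the minimax risk through the nearest-neighbour distances of the design. The lower bound holds for every design with bounded Lipschitz regressors, and the upper bound also needs a Gram matrix condition. We then consider coefficient functions of smoothness $\gamma$, $D$ covariates with a density bounded above and below, and failure hazards of Hölder order $\alpha\le\min(1,\gamma/2)$. We find the minimax exponent for every polynomial growth rate of $q$. If $\alpha/D<\gamma/(2\gamma+1)$, this exponent has infinitely many phases, and the one-dimensional smoothing rate is attainable if and only if $q$ is at least of order $n^{\gamma/(2\gamma+1)-\alpha/D}$. The lower bounds hold even when all levels share their slopes. The upper bounds are attained by at most $q$ linear programs, without estimating the censoring distribution.

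## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes covariate effects on any part of a response distribution. Varying-coefficient models (Hastie and Tibshirani, 1993) let these effects change with an effect modifier. With complete data, coefficient functions of smoothness $\gamma$ can be estimated at the one-dimensional rate $n^{-\gamma/(2\gamma+1)}$ (Honda, 2004; Kim, 2007). Composite quantile regression (CQR) pools $q$ levels that share their slopes, which can improve the constant in this rate (Zou and Yuan, 2008; Kai et al., 2011).

Xie et al. (2015) extended both methods to covariate-dependent censoring by inverse probability weighting. Their analysis assumes a root-$n$ expansion for the estimated censoring distribution, which is appropriate for a correctly specified Cox or Aalen model. Without such a model, the weights require smoothing in all the covariates, and the dimension problem returns. This raises two questions. How accurately can the coefficients be estimated when censoring is left unmodelled? What do the $q$ quantile restrictions used by CQR contribute?

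The literature on censored quantile regression concentrates on two extremes. Wang and Wang (2009) and Leng and Tong (2013) assume the model at one level and use the local Kaplan–Meier estimator of Beran (1981). Portnoy (2003) and Peng and Huang (2008) avoid smoothing by assuming the model at every level below the target.

For related missing-data problems, Robins and Ritov (1997) showed that the curse of dimensionality can be unavoidable. Robins et al. (2009) and Kennedy et al. (2024) quantified it under smoothness conditions. The role of the design in such rates is studied by Shen et al. (2020), Aronow and Lopatto (2026) and Hou and Li (2026). Armstrong and Kolesár (2021) obtain optimal procedures for treatment effects under Lipschitz conditions, conditionally on the design, and we adopt their conditional viewpoint. These works do not address how restrictions at several quantile levels interact with censoring.

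The objective of this paper is to determine that interaction. We assume bounded hazards, with the failure hazard also bounded below and Lipschitz in a metric on the covariates. Let $d_{ij}$ be the distance from subject $i$ to its $j$th nearest neighbour. The central quantity is

$$b_i=\max_{j\ge1}q^{-j}d_{ij},\tag{1.1}$$

which measures the bias incurred by using subject $i$. For constant coefficients, with $q$ at least a power of $n$ and under a Gram matrix condition, the minimax risk has the order of the smallest $\delta$ such that $\delta^{-2}$ subjects have $b_i\le\delta$.

For varying coefficients, suppose that the $D$ covariates have a density bounded above and below and that the failure hazard is Hölder of order $\alpha\le\min(1,\gamma/2)$. For the same range of $q$, the rate is the solution $\delta_n$ of

$$n\,\delta^{2+1/\gamma}\prod_{j\ge1}\min\bigl\{1,\;n(\delta q^j)^{D/\alpha}\bigr\}=1.\tag{1.2}$$

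A fixed number of levels gives the same exponent as a single level. A polynomial number can improve the exponent, up to that of one-dimensional smoothing.

Our estimator replaces a censored subject by a neighbour, but only until the next modelled quantile. Its recursion over levels follows Peng and Huang (2008). The replacement is related to redistribution to the right (Efron, 1967) and to nearest-neighbour imputation (Hsu et al., 2006). The lower bound uses the duality between moment matching and polynomial inequalities (Lepski et al., 1999; Cai and Low, 2011). Its main new ingredient is an exact indistinguishability result for $s$ censored subjects observed on a short interval.

Section 2 describes the model and the estimator. Section 3 states the minimax results, and Section 4 works out two examples. All proofs are in the Appendix.

## 2. Varying-coefficient quantile regression at $q$ levels

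### 2.1. Model specification

Subject $i$ has covariate $z_i$ in a metric space $(\mathcal Z,\omega)$ with $\omega\le1$. Given the design $z_1,\dots,z_n$, all lifetimes $T_i>0$ and censoring times $C_i$ are independent, with hazards $\lambda(t|z_i)$ and $\mu(t|z_i)$. We observe $V_i=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$.

Fix $\tau\in(0,1)$ and $L\ge2$. Put $\tau_k=k\tau/q$ and $t_k=-\log(1-\tau_k)$. The conditional $\tau_k$-quantile $Q_k(z)$ is the time at which the cumulative failure hazard reaches $t_k$. The covariate $z$ determines an effect modifier $u$ and a regressor $x\in\mathbb R^{p+1}$ whose first entry is 1. We assume, for all $t,z,z'$:

- **(C.1)** $L^{-1}\le\lambda(t|z)\le L$ and $|\lambda(t|z)-\lambda(t|z')|\le L\,\omega(z,z')$.
- **(C.2)** $0\le\mu(t|z)\le L$.
- **(C.3)** $\log Q_k(z)=x^Ta_k(u)$ for $k=1,\dots,q$.

No continuity in $z$ is required of the censoring hazard. The *composite submodel* requires in addition that $\log Q_k(z)=c_k+x^Ta(u)$ for constants $c_k$. This is the restriction that a CQR loss with $q$ levels uses.

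We consider two settings.

**Setting F (arbitrary design).** The $a_k$ are constant vectors. The metric space and the design are arbitrary, with repeated points allowed. The regressor satisfies $|x|\le L$ and $|x(z)-x(z')|\le2L\,\omega(z,z')$.

**Setting V (varying coefficients).** Here $z=(u,x_1,\dots,x_p)\in[0,1]^D$ with $D=p+1$, and $\omega(z,z')=\|z-z'\|_\infty^\alpha$ with $0<\alpha\le\min(1,\gamma/2)$. With $r=\lceil\gamma\rceil-1$, the $r$th derivative of each entry of $a_k$ is Hölder of order $\gamma-r$ with constant $L$. The design is an i.i.d. sample from a density lying between $L^{-1}$ and $L$.

The target is $a_q$ in Setting F and $a_q(u_0)$, for a fixed $u_0\in(0,1)$, in Setting V. We write $a_q(u_0)$ for both. The conditional minimax risk is

$$\mathcal R=\inf_{\widehat a}\ \sup_{(\lambda,\mu)}\ E\bigl\{|\widehat a-a_q(u_0)|\ \big|\ z_1,\dots,z_n\bigr\},$$

where the supremum is over the model. Let $\mathcal R^c\le\mathcal R$ be the same quantity for the composite submodel.

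Throughout, $c$ and $C$ are positive constants that may depend on $\tau,L,p,\alpha,\gamma$ and on the fixed parameters of the statement concerned. They do not depend on $n$, $q$ or the design.

### 2.2. A relay algorithm

Choose a target accuracy $\delta\in(0,1]$. In Setting V put $h=\delta^{1/\gamma}$ and

$$R_i=(1,v_i,\dots,v_i^r)^T\otimes x_i,\qquad v_i=(u_i-u_0)/h,$$

and call $\{i:|v_i|\le1\}$ the window. In Setting F put $R_i=x_i$ and let the window contain all subjects.

**Step 1.** Keep $K\le\min(q,\lceil1/\delta\rceil)$ levels, namely those with indices $\lfloor kq/K\rfloor$, and renumber them $1,\dots,K$. Put

$$\ell_k=t_k-t_{k-1},\qquad \pi_k=1-e^{-\ell_k},\qquad \bar\ell=L\max_k\ell_k\le C/K .$$

**Step 2.** Using only the design, form $N$ disjoint ordered *teams* $(i_0,\dots,i_{J-1})$ of nearby subjects. The *leader* $i_0$ must lie in the window. Lemma A.4 gives a greedy construction.

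**Step 3.** At any time, the *carrier* of a team is the first member in the list who is still at risk. Let $Y$ be the first time a carrier is observed to fail, with $Y=\infty$ if this never happens. Let $\sigma=\min_jV_{i_j}$, except that $\sigma=V_{i_0}$ when $K=1$. For team $g$, write $R_g$ for the leader's regressor and put

$$I_g=I(Y_g=\sigma_g),\qquad I'_g=I(0<Y_g-\sigma_g\le\bar\ell).$$

**Step 4.** Set $\widehat s_{g0}=0$. For $k=1,\dots,K$ in turn, let $\widehat\theta_k$ minimize

$$\sum_{g=1}^N\Bigl[W_{gk}\{R_g^T\theta-\log(Y_g/t_k)\}_+-H_{gk}R_g^T\theta\Bigr]\tag{2.1}$$

over a sufficiently large fixed cube $\Theta$, where

$$W_{gk}=I_g+I'_gI(\sigma_g>\widehat s_{g,k-1}),$$

$$H_{gk}=\sum_{l\le k}\pi_lI(\sigma_g>\widehat s_{g,l-1})-I'_g\sum_{l<k}I(\sigma_g>\widehat s_{g,l-1},\,Y_g\le\widehat s_{gl}).$$

Then set $\widehat s_{gk}=t_k\exp(R_g^T\widehat\theta_k)$.

The estimator $\widehat a$ consists of the first $p+1$ entries of $\widehat\theta_K$, with $\log t_K$ added to the first. Each problem (2.1) is a linear program. For teams of one, the algorithm is essentially that of Peng and Huang (2008).

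A team contributes between two consecutive quantiles only if it is complete at the earlier one. The $j$th substitute is then needed only if $j$ members leave within that short interval. This has probability $O(K^{-j})$, which explains the powers of $q$ in (1.1).

## 3. Minimax properties

### 3.1. Arbitrary designs

Let $d_{ij}$ be the $j$th smallest of the distances $\omega(z_i,z_l)$, $l\ne i$, with $d_{ij}=1$ for $j\ge n$. Define $b_i$ by (1.1), order these numbers as $b_{(1)}\le\dots\le b_{(n)}$, and put

$$\delta_*=\min_{1\le k\le n}\max\{k^{-1/2},\,b_{(k)}\}.$$

Equivalently, $\delta_*$ is the smallest $\delta$ with $\#\{i:b_i\le\delta\}\ge\delta^{-2}$.

**Theorem 1.** *Assume* (C.1)–(C.3) *in Setting F. Let $q\ge2$, and let $J\ge1$ be an integer with $q^J\delta_*\ge1$.*

*(i) For every design, $\mathcal R^c\ge c\,\delta_*$.*

*(ii) If the average of $x_ix_i^T$ over $\{i:b_i\le\delta_*\}$ has smallest eigenvalue at least $\epsilon>0$, then $\mathcal R\le C\delta_*$.*

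*The constants depend only on $\tau,L,p,J$ and, in (ii), on $\epsilon$.*

Since $\delta_*\ge n^{-1/2}$, a fixed $J$ suffices whenever $q$ is at least a fixed positive power of $n$. The condition in (ii) is automatic when $p=0$.

### 3.2. Varying coefficients

For $q\ge2$, the left side of (1.2) is continuous and strictly increasing in $\delta$. Its root satisfies

$$n^{-\gamma/(2\gamma+1)}\le\delta_n\le\max\{n^{-\gamma/(2\gamma+1)},\ q^{-1}n^{-\alpha/D}\}.\tag{3.1}$$

**Theorem 2.** *Assume* (C.1)–(C.3) *in Setting V, and let $q\ge n^{\epsilon}$ for a fixed $\epsilon>0$. With probability tending to one over the design,*

$$c\,\delta_n\le\mathcal R^c\le\mathcal R\le C\delta_n .$$

The next result makes the exponent explicit and also covers fixed $q$. For integers $m\ge0$, define

$$\rho_m(\kappa)=\frac{(m+1)(\alpha+m\kappa D/2)}{(2+1/\gamma)\alpha+mD},\qquad 
\kappa_m=\frac{1-(2+1/\gamma)\alpha/D}{(m+1)\{2+1/\gamma+mD/(2\alpha)\}}.$$

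In particular, $\rho_0=\gamma/(2\gamma+1)$ and $\kappa_0=\gamma/(2\gamma+1)-\alpha/D$.

**Theorem 3.** *Assume* (C.1)–(C.3) *in Setting V, with $q=q_n\ge1$.*

*(i) If $\log q/\log n\to\kappa\in[0,\infty)$, then both $\mathcal R$ and $\mathcal R^c$ equal $n^{-\rho(\kappa)+o_P(1)}$, where*

$$\rho(\kappa)=\inf_{m\ge0}\rho_m(\kappa).$$

*In particular, $\rho(0)=\min\{\gamma/(2\gamma+1),\alpha/D\}$.*

*(ii) If $\kappa_0>0$, then $\rho=\rho_0$ on $[\kappa_0,\infty)$, and $\rho=\rho_m$ on $[\kappa_m,\kappa_{m-1}]$ for every $m\ge1$.*

*(iii) If $\kappa_0>0$, then either risk is $O_P(n^{-\gamma/(2\gamma+1)})$ if and only if $\liminf q\,n^{-\kappa_0}>0$.*

**Remark 1.** The lower bounds are proved in the composite submodel, for any single entry of the coefficient vector. The upper bounds allow different slopes at each level. Thus the number of modelled levels affects the rate, whereas equality of their slopes does not.

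**Remark 2.** In phase $m$ of Theorem 3(ii), the estimator uses rare clusters of $m+1$ subjects, nested at $m$ different distances. The slopes of the functions $\rho_m$ are strictly increasing in $m$, so every $\kappa_m$ is a change of phase.

**Remark 3.** The least favourable hazards depend on the design. The upper bounds in Setting V therefore give unconditional rates in probability, but we do not claim that these are optimal for a risk averaged over designs. The estimator uses the constants of the model class. Failure hazards with $\alpha>\min(1,\gamma/2)$ and censoring laws with atoms are not covered by the matching bounds.

## 4. Two examples

**Example 1 (replicated designs).** Suppose that each covariate value is shared by exactly $m$ subjects and that the Gram matrix is bounded below. Take $\omega(z,z')=I(z\ne z')$, so that the Lipschitz condition imposes nothing. Then $b_i=q^{-m}$ for all $i$. Theorem 1 with $J=m$ gives, for fixed $m$ and all $q\ge2$,

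$$\mathcal R\asymp\mathcal R^c\asymp n^{-1/2}+q^{-m}.$$

Root-$n$ estimation needs of order $n^{1/2}$ levels without replication, $n^{1/4}$ levels with pairs, and $n^{1/6}$ levels with triples. With $q$ and $m$ both fixed, no estimator is uniformly consistent, even in the composite submodel.

**Example 2 (five continuous covariates).** Take $\gamma=2$, which corresponds to the smoothness assumed by Xie et al. (2015), with $\alpha=1$ and $D=5$. Then

$$\kappa_m=\frac1{5(m+1)^2},\qquad \rho(\kappa_m)=\frac15+\frac1{5(m+1)}.$$

| Number of levels | fixed | $n^{1/80}$ | $n^{1/45}$ | $n^{1/20}$ | $n^{1/5}$ or more |
|---|---|---|---|---|---|
| Minimax rate | $n^{-1/5+o(1)}$ | $n^{-1/4}$ | $n^{-4/15}$ | $n^{-3/10}$ | $n^{-2/5}$ |

At the change points the exponent equals $1/5+\sqrt{\kappa/5}$. The first additional levels thus improve the rate by much more than a factor $q$. With fixed $q$, no choice of censoring weights delivers the rate $n^{-2/5}$ for this conditional risk.

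## Appendix

Except in Lemma A.7, probabilities in the lemmas are conditional on the design. Lemmas A.1–A.4 give the upper bound and use the renumbered levels of Step 1. For a team whose leader has quantiles $0=Q_0<Q_1<\dots<Q_K$, put

$$\xi_k=I(\sigma>Q_{k-1})\{I(Y\le Q_k)-\pi_k\}.$$

By (C.1), $Q_k-Q_{k-1}\le L\ell_k\le\bar\ell$.

**Lemma A.1.** *For a team of size $J$, let $\omega_j=\omega(z_{i_0},z_{i_j})$. Then*

$$\sum_{k=1}^K|E\xi_k|\le C\Bigl(\sum_{j=1}^{J-1}K^{-j}\omega_j+K^{-J}\Bigr).$$

*If $K=1$, then also $|E\xi_1|\le C(\max_j\omega_j+e^{-cJ})$, with constants that do not depend on $J$.*

**Proof.** Let $\lambda_0$ be the leader's hazard. Let $\widetilde\lambda$ be the carrier's hazard, taken as zero when there is no carrier. The process $I(Y\le t)$ has intensity $\widetilde\lambda(t)I(Y\ge t)$.

Condition on $\sigma>Q_{k-1}$, and let $S(t)$ be the conditional probability that $Y>t$. Then $S(Q_{k-1})=1$ and, for almost every later $t$,

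$$S'(t)=-\lambda_0(t)S(t)+E[\{\lambda_0(t)-\widetilde\lambda(t)\}I(Y\ge t)].$$

Solving this equation gives

$$|S(Q_k)-e^{-\ell_k}|\le\int_{Q_{k-1}}^{Q_k}E|\lambda_0(t)-\widetilde\lambda(t)|\,dt .$$

Under the conditioning, all members are at risk at $Q_{k-1}$ and remain independent. Each leaves before $Q_k$ with probability at most $2L^2\ell_k$. Member $j$ is the carrier only if its $j$ predecessors have left, and then the hazards differ by at most $L\omega_j$. There is no carrier only if all $J$ members have left, and then the difference is at most $L$. Summing over $k$ proves the first bound.

For $K=1$, all members leave before $Q_1$ with probability at most $(1-e^{-2L^2t_1})^J$. This proves the second bound. □

**Lemma A.2.** *Let $X_1,\dots,X_N\in[0,\infty]$ be independent, with $P(X_g\le y)\le ay$ for all $y\ge0$. There is a variable $O\ge0$ with $EO\le2$ such that*

$$\#\{g:X_g\le y\}\le2eaNy+O\quad\text{for all }y\ge0.$$

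**Proof.** Let $O$ be the largest $j$ with $X_{(j)}\le j/(2eaN)$, or zero if there is none. If the count at $y$ is $j>2eaNy$, then $j\le O$. A union bound over $j$-subsets gives

$$P\{X_{(j)}\le j/(2eaN)\}\le\{j/(2e)\}^j/j!\le2^{-j}.$$

Hence $EO\le\sum_jj2^{-j}=2$. □

**Lemma A.3.** *Suppose that, for some $c_1>0$,*

$$N\ge c_1\delta^{-2},\qquad N^{-1}\sum_gR_gR_g^T\succeq c_1I,\qquad \max_g\sum_k|E\xi_{gk}|\le\delta/c_1 .$$

*Suppose also that the team size is bounded by a constant, or that $K=1$. Then $E|\widehat a-a_q(u_0)|\le C\delta$.*

**Proof.** Let $Q_{gk}$ be the quantiles of the leader of team $g$, and put $s_{gk}(\theta)=t_k\exp(R_g^T\theta)$. Taylor expansion of $a_k$ at $u_0$ gives vectors $\theta_k$ with

$$|\log(Q_{gk}/t_k)-R_g^T\theta_k|\le C\delta.$$

The error is zero in Setting F. Since $|\log(Q_{gk}/t_k)|\le\log L$, the Gram condition bounds $|\theta_k|$ by a constant. Take $\Theta$ large enough to contain all such vectors. For $\theta\in\Theta$,

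$$|s_{gk}(\theta)-Q_{gk}|\le C(t_k|\theta-\theta_k|+\delta).\tag{A.1}$$

We use three properties of $(\sigma,Y)$.

1. The density of $\sigma$ is at most $C$.
2. On $\{Y=\sigma\}$, the subdensity of $\sigma$ is $\lambda_0(t)P(\sigma\ge t)$, which is at least $c$ on any fixed bounded interval.
3. Since $Y$ has intensity at most $L$, every interval $A$ satisfies

$$P(0<Y-\sigma\le\bar\ell,\ \sigma\in A)+P(0<Y-\sigma\le\bar\ell,\ Y\in A)\le C|A|/K.\tag{A.2}$$

For $s_0=0$ and arbitrary positive $s_1,\dots,s_k$, define

$$\Psi_{gk}(s)=I_gI(Y_g\le s_k)+I'_g\sum_{l\le k}I(\sigma_g>s_{l-1},Y_g\le s_l)-\sum_{l\le k}\pi_lI(\sigma_g>s_{l-1}).$$

At the true quantiles this equals $\Xi_{gk}=\sum_{l\le k}\xi_{gl}$. A subgradient of $N^{-1}$ times (2.1) at $\theta_k$ is

$$U_k=N^{-1}\sum_gR_g\Psi_{gk}\{\widehat s_{g1},\dots,\widehat s_{g,k-1},s_{gk}(\theta_k)\}.$$

*Empirical errors.* Let $\mathcal E$ be the sum of

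$$\max_k\Bigl|N^{-1}\sum_gR_g(\Xi_{gk}-E\Xi_{gk})\Bigr|$$

and

$$\sup_{k,\theta}\Bigl|N^{-1}\sum_gR_g\bigl[I_gI\{Y_g\le s_{gk}(\theta)\}-P\{I_g=1,Y_g\le s_{gk}(\theta)\}\bigr]\Bigr|.$$

For independent observations, bounded weights and a class of sets of bounded VC dimension, the expected supremum of the centred weighted average is at most $CN^{-1/2}$. This follows from symmetrization and chaining (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6) and does not require identical distributions.

The second supremum is indexed by half-spaces. In the first, $\Xi_{gk}$ is the difference of two bounded nondecreasing sequences in $k$. Each such sequence is the integral over $y$ of the indicators that it exceeds $y$, and for fixed $y$ these indicators form a nested class. Hence $E\mathcal E\le C\delta$.

*Curvature.* Put $w=\widehat\theta_k-\theta_k$ and $e_k=t_k|w|$. Since $\widehat\theta_k$ minimizes (2.1),

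$$0\ge w^TU_k+\int_0^1N^{-1}\sum_gW_{gk}R_g^Tw\,\bigl[I\{Y_g\le s_{gk}(\theta_k+yw)\}-I\{Y_g\le s_{gk}(\theta_k)\}\bigr]\,dy .$$

Every summand is nonnegative, so we may replace $W_{gk}$ by $I_g$. By property 2 and the Gram condition, the integral is then at least $ct_k|w|^2-2|w|\mathcal E$. Therefore

$$e_k\le C(|U_k|+\mathcal E).\tag{A.3}$$

*Errors from earlier levels.* If $|s_l-Q_{gl}|\le y_l$ for $l\le k$, then $|\Psi_{gk}(s)-\Xi_{gk}|$ is at most

$$\begin{aligned}
&I(|\sigma_g-Q_{gk}|\le y_k)+\sum_{l<k}\pi_{l+1}I(|\sigma_g-Q_{gl}|\le y_l)\\
&\qquad+I'_g\sum_{l\le k}\{I(|\sigma_g-Q_{gl}|\le y_l)+I(|Y_g-Q_{gl}|\le y_l)\}.
\end{aligned}$$

Apply Lemma A.2 to the $3K$ counts appearing here, using property 1 and (A.2). Simultaneously for all $k$ and all $y_l$, the average over $g$ is at most

$$Cy_k+\frac CK\sum_{l<k}y_l+\frac{O_*}N,\qquad EO_*\le CK.$$

By (A.1), we may take $y_k=C\delta$ and $y_l=C(e_l+\delta)$ for $l<k$. Together with (A.3) and the assumed bias bound, this gives

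$$e_k\le C(\delta+\mathcal E+O_*/N)+\frac CK\sum_{l<k}e_l .$$

The discrete Gronwall inequality yields $e_K\le C(\delta+\mathcal E+O_*/N)$. Since $K/N\le C\delta$ and $t_K=-\log(1-\tau)$ is fixed, the result follows. □

**Lemma A.4.** *Let $q^J\delta\ge1$. Suppose that, for each unit vector $e$, at least $\epsilon\delta^{-2}$ subjects in the window satisfy $b_i\le\delta$ and $|R_i^Te|\ge\epsilon$. If $\delta$ is below a sufficiently small constant, then $\mathcal R\le C\delta$.*

**Proof.** For small $\delta$ we have $n\ge J$. Call a team of size $J$ *close* if $\omega_j\le2\delta q^j$ for $1\le j<J$. Let $\mathcal K$ be any set of subjects. We claim that all but $(1+J^2)|\mathcal K|$ of the subjects with $b_i\le\delta$ lead a close team disjoint from $\mathcal K$.

Suppose that $i\notin\mathcal K$ has $b_i\le\delta$ and leads no such team. For some $j<J$, fewer than $j$ other subjects outside $\mathcal K$ lie within distance $2\delta q^j$ of $i$. Since $d_{ij}\le\delta q^j$, some $l\in\mathcal K$ lies within $\delta q^j$ of $i$. Assign $i$ to the pair $(l,j)$. All subjects assigned to one pair are outside $\mathcal K$ and within $2\delta q^j$ of each other, so there are at most $j$ of them. This proves the claim.

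Now select close teams successively, with $\mathcal K$ the set of subjects already used. As long as $(1+J^2)|\mathcal K|<\epsilon\delta^{-2}$, the next leader can be chosen in the window with $|R_i^Te|\ge\epsilon$, for any prescribed unit vector $e$.

Work in rounds of $d=\dim R_i$ teams, taking $e$ orthogonal to the regressors of the earlier leaders in the round. The $d$ regressors of a round are bounded and have determinant at least $\epsilon^d$ in absolute value. Their Gram matrix is therefore bounded below. The completed rounds contain $N\ge c\delta^{-2}$ teams.

Take $K=\min(q,\lceil1/\delta\rceil)$. If $K=q$, Lemma A.1 bounds the bias by $C\delta$, because the teams are close and $q^{-J}\le\delta$. If $K<q$, it bounds the bias by $C/K\le C\delta$. Lemma A.3 completes the proof. □

We turn to the lower bound and use all $q$ levels again. The *record* of a subject on an interval gives the time and type of its exit, or states that it remains at risk at the end.

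**Lemma A.5.** *For each integer $s\ge1$ there is $c_s>0$ with the following property. Let $0<w\le1$, $0<\eta\le1/2$ and $|v|\le c_s\eta w^{s+1}$. There are two finitely supported priors on pairs of functions $(\phi,\mu)$ on $[0,w]$, with $|\phi|\le\eta$ and $0\le\mu\le1$, such that:*

*(a) $\int\phi=0$ under the first prior, and $\int\phi=v$ under the second;*

*(b) the records of $s$ conditionally independent subjects with failure hazard $1+\phi$ and censoring hazard $\mu$ have the same joint law under both priors.*

**Proof.** *Reduction to a finite model.* Cut $[0,w]$ into consecutive slots $F_0,G_1,F_1,\dots,G_s,F_s$, each of length $\iota=w/(2s+1)$.

On $F_a$, let the probability of surviving the slot be $r_a=e^{-\iota(1+\beta_a)}$, where $|\beta_a|\le1$. Let the failure density at elapsed time $t$ in the slot be $A_ae^{-t}$, with $A_a=(1-r_a)/(1-e^{-\iota})$. Then

$$\phi=\frac{A_a-1}{1-A_a(1-e^{-t})},\qquad |\phi|\le15|\beta_a|,\qquad\int_{F_a}\phi=\iota\beta_a .$$

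On the slots $G_a$, put $\phi=0$.

For censoring, draw a label from a law $\nu$ on $\{1,\dots,s,\infty\}$. A finite label $a$ produces a censoring time uniform on $G_a$. Call $\nu$ admissible if $\nu\{\infty\}\ge1-\iota/2$. This ensures $\mu\le1$.

The *reduced record* states which comes first: failure in a particular $F_a$, censoring in a particular $G_a$, or neither. The full record is obtained by adding the time within that slot and an independent unit-rate failure clock on the slots $G_a$. Neither addition depends on the parameters. It therefore suffices to match the reduced records.

Put $\eta'=\eta/\{15(s+1)\}$. Let

$$|\beta_a|\le\eta'\quad(a<s),\qquad\beta_s=y-\sum_{a<s}\beta_a,$$

where $y$ lies between $0$ and $v/\iota$. For small $c_s$ we have $|y|\le\eta'$, so $|\phi|\le\eta$. Also $\int\phi=\iota y$.

*Separation.* Consider the joint laws of the $s$ reduced records at $y=0$ and at $y=v/\iota$. If the convex hulls of these two compact families meet, the lemma follows. Suppose that they do not. Then some statistic has positive expectation throughout the first family and negative expectation throughout the second. By exchangeability, we may take it symmetric in the subjects.

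Let $\Gamma(\beta;\nu_1,\dots,\nu_s)$ be its expectation when subject $i$ has label law $\nu_i$. This function is symmetric and multilinear in the $\nu_i$. Let $M>0$ be the maximum of $|\Gamma(\beta;\nu,\dots,\nu)|$ over all permitted $\beta$ and admissible $\nu$.

Write $\bar\nu_S$ for the average of $\nu_i$ over $i\in S$. The polarization identity

$$\Gamma(\beta;\nu_1,\dots,\nu_s)=\frac1{s!}\sum_{S\ne\emptyset}(-1)^{s-|S|}|S|^s\,\Gamma(\beta;\bar\nu_S,\dots,\bar\nu_S)$$

bounds the left side by $CM$ for admissible $\nu_i$. Every point mass is a linear combination of two admissible laws, with coefficients at most $2/\iota$ in absolute value. Hence the expectation $\Gamma_{\mathbf c}$ under fixed labels $\mathbf c=(c_1,\dots,c_s)$ satisfies $|\Gamma_{\mathbf c}|\le CM\iota^{-s}$.

*Derivatives at fixed $y$.* Write $\partial_a=r_a\,\partial/\partial r_a$. Varying $\beta_a$, $a<s$, at fixed $y$ replaces $(r_a,r_s)$ by $(r_a\zeta,r_s/\zeta)$. Here $\zeta$ ranges over a subinterval of $[1/2,2]$ that contains 1 and has length at least $c\iota\eta$. The function $\zeta^s\Gamma_{\mathbf c}$ is a polynomial in $\zeta$ of degree at most $2s$.

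By Markov's inequality, a polynomial of degree $k$ bounded by $B$ on an interval of length $l$ has derivative bounded by $2k^2B/l$ there. Thus, for all permitted $\beta$ and all $a$,

$$|\Gamma_{\mathbf c}|+|(\partial_a-\partial_s)\Gamma_{\mathbf c}|\le CM',\qquad M'=M\eta^{-1}\iota^{-s-1}.\tag{A.4}$$

*The remaining derivative.* Temporarily give subject $i$ its own copy $r_{ia}$ of $r_a$. If $c_i\le a$, then $\Gamma_{\mathbf c}$ does not involve $r_{ia}$.

If $c_i>a$, split $\Gamma_{\mathbf c}$ according to whether subject $i$ fails in $F_0\cup\dots\cup F_a$. The first part does not depend on $c_i$, and the second is proportional to $r_{ia}$. Consequently

$$r_{ia}\,\partial\Gamma_{\mathbf c}/\partial r_{ia}=\Gamma_{\mathbf c}+H_{ia}(\mathbf c_{-i})$$

for a function $H_{ia}$ of the other labels. Put $Z(\mathbf c)=\partial_s\Gamma_{\mathbf c}$. Summing over $i$ and using (A.4), we obtain

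$$\Bigl|Z(\mathbf c)-\sum_{i:c_i>a}H_{ia}(\mathbf c_{-i})\Bigr|\le CM',\qquad a=0,\dots,s.\tag{A.5}$$

Say that $\mathbf c$ has type $j$ if at most $j$ of its entries exceed $s-j$. We show by induction on $j$ that $|Z(\mathbf c)|\le CM'$. For type 0, nobody reaches $F_s$, so $Z(\mathbf c)=0$.

For type $j\ge1$, take $a=s-j$ and $S=\{i:c_i>a\}$. We may assume $S\ne\emptyset$, since otherwise $\mathbf c$ has type 0. For $B\subseteq S$, let $\mathbf c^B$ be obtained by setting the entries in $B$ equal to $a+1$. The set of entries exceeding $a$ is still $S$. The alternating sum over $B$ cancels each $H_{ia}$ in (A.5), because $H_{ia}$ does not depend on entry $i$. Hence

$$\Bigl|\sum_{B\subseteq S}(-1)^{|B|}Z(\mathbf c^B)\Bigr|\le CM'.$$

Every $\mathbf c^B$ with $B\ne\emptyset$ has type $j-1$, which completes the induction. All label vectors have type $s$, so the bound holds for all of them.

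Averaging over labels now gives

$$|\partial\Gamma(\beta;\nu,\dots,\nu)/\partial y|\le C\iota M'.$$

With the other parameters fixed, $\Gamma$ changes sign as $y$ moves from 0 to $v/\iota$. Therefore

$$M\le C|v|M'=CM|v|\,\eta^{-1}\iota^{-s-1}.$$

This is impossible when $c_s$ is small enough. □

**Lemma A.6.** *Fix $m\ge1$, and let $q\ge1$ and $0<\delta\le1$. There is $c_0=c_0(m,\tau)>0$ with the following property. Suppose that $\psi:\mathcal Z\to\mathbb R$ satisfies*

$$|\psi|\le c_0\delta,\qquad|\psi(z)-\psi(z')|\le c_0q^{1-m}\omega(z,z').$$

*Then there are two priors on hazards satisfying* (C.1)–(C.2). *Under the first, $Q_k(z)=t_k$ for all $k$ and $z$. Under the second, $Q_k(z)=t_ke^{\psi(z)}$. The Kullback–Leibler divergence between the resulting data laws is at most*

$$C\sum_{i\in\mathcal O}\psi(z_i)^2,\qquad\mathcal O=\{i:d_{ij}\le m\delta q^j\text{ for all }j\le m\}.$$

**Proof.** If $\delta q>1$, every subject belongs to $\mathcal O$. In this case take $\mu=0$, and compare $\lambda=1$ with $\lambda=e^{-\psi(z)}$.

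Assume now that $\delta q\le1$. Put $\vartheta=1-e^\psi$, which satisfies the bounds on $\psi$ with $2c_0$ in place of $c_0$.

*Isolated sets.* For a nonempty set $A$ of subjects, let $\operatorname{sep}(A)$ be its distance from the other subjects, or 1 if there are none. Call $A$ isolated if $|A|\le m$ and $\operatorname{sep}(A)\ge\delta q^{|A|}$.

Every $i\notin\mathcal O$ belongs to an isolated set. To see this, choose $j\le m$ with $d_{ij}>m\delta q^j$, and note that $\delta q^j<1$. Start from $\{i\}$ and add a nearest outside subject whenever the current set is not isolated. If this happened $j$ times, we would have $d_{ij}\le\delta(q+\dots+q^j)\le m\delta q^j$, a contradiction.

List the isolated sets in decreasing order of size, and remove from each the members of the earlier sets. A nonempty remainder is still isolated, because the earlier sets satisfy separation requirements that are at least as strong. We obtain disjoint isolated sets, called *roots*, which cover the complement of $\mathcal O$.

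*Decomposition of $\vartheta$.* A set $B$ of at most $m$ subjects with positive diameter can be split into two parts at distance at least $\operatorname{diam}(B)/m$. Indeed, the graph joining subjects at smaller distances is disconnected. Split each root recursively until all parts have diameter zero. This gives trees with depths $0,\dots,m-1$.

Choose a representative subject for each node $B$. Let $v_B$ be the value of $\vartheta$ at this representative minus its value at the representative of the parent $B^+$. For a root, subtract nothing. Then $\sum_{B\ni i}v_B=\vartheta(z_i)$ whenever $i$ belongs to a root. We claim that

$$|v_B|\le4mc_0\,q^{-|B|}\operatorname{sep}(B).\tag{A.6}$$

For a root, this follows from isolation. For any other node in the tree of root $A$, we have $|B|\le|A|-1\le m-1$ and

$$\operatorname{sep}(B)\ge\min\{\operatorname{sep}(A),\ \operatorname{diam}(B^+)/m\},$$

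$$|v_B|\le\min\{4c_0\delta,\ 2c_0q^{1-m}\operatorname{diam}(B^+)\}.$$

These inequalities give (A.6).

On the whole space, define

$$\chi_B(z)=\{1-2\omega(z,B)/\operatorname{sep}(B)\}_+,\qquad\varrho=\vartheta-\sum_Bv_B\chi_B .$$

At design points, $\chi_B$ is the indicator of $B$. For nodes of equal depth, the sets $\{\chi_B>0\}$ are disjoint. Hence $|\varrho|\le Cc_0\delta$, and by (A.6) the Lipschitz constant of $\varrho$ is at most $Cc_0$. At design points, $\varrho$ vanishes inside the roots and equals $\vartheta$ elsewhere.

*The priors.* Each interval $(t_{k-1},t_k]$ has length $\ell_k\asymp1/q$. Divide it into $m+3$ equal blocks. Leave the first and last as margins. Assign one of the others to each depth and one to the remainder $\varrho$. Unless specified below, put $\lambda=1$ and $\mu=0$.

In the block for a given depth, choose a subinterval of length $w=\min\{1,\ell_k/(m+3)\}$. For each node $B$ of that depth, apply Lemma A.5 with

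$$s=|B|,\qquad\eta=\operatorname{sep}(B)/8,\qquad v=\ell_kv_B.$$

Its hypothesis follows from (A.6) when $c_0$ is small. Draw the pairs $(\phi_{Bk},\mu_{Bk})$ independently, all from the first prior of that lemma or all from the second. On this subinterval, set

$$\lambda(t|z)=1+\sum_B\chi_B(z)\phi_{Bk}(t),\qquad\mu(t|z)=\sum_B\chi_B(z)\mu_{Bk}(t),$$

summing over the nodes of that depth. Here $|\lambda-1|\le1/8$, the Lipschitz constant of $\lambda$ is at most $1/2$, and $\mu\le1$.

In the remainder block, use $\lambda=1$ under the first prior and $\lambda=1+(m+3)\varrho(z)$ under the second. Conditions (C.1)–(C.2) hold for small $c_0$.

The cumulative hazard at time $t_k$ is $t_k$ under the first prior and $t_k\{1+\vartheta(z)\}$ under the second. The hazard equals 1 within distance $c/q$ of $t_k$, and $t_k|\vartheta|\le Cc_0/q$. For small $c_0$, the respective quantiles are therefore $t_k$ and $t_k(1-\vartheta)=t_ke^\psi$.

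*The divergence.* Generate a record for every subject on every block, as if the subject entered that block at risk. The observed data are a function of these records and of records after $t_q$, whose law is the same under both priors.

Under either prior, the blocks are independent, and so are the different nodes within a block. By Lemma A.5, the laws differ only in the remainder blocks, and only for subjects outside the roots. Such a subject belongs to $\mathcal O$ and contributes at most $C\ell_k\vartheta(z_i)^2$ to the divergence in interval $k$. Summation and the data-processing inequality finish the proof. □

We use Lemma A.6 with Le Cam's two-point bound. If the target is constant under each of two priors, and the divergence between their data laws is at most $1/2$, then the minimax absolute risk is at least one quarter of the distance between the two target values.

**Proof of Theorem 1.** (i) Put $\delta=\delta_*/(2J)$, and let $m$ be the largest integer in $[1,J]$ with $\delta q^{m-1}\le1$. Let $\psi$ be $c'\delta$ times any chosen entry of $x$. For small $c'$, Lemma A.6 applies, and both priors lie in the composite submodel.

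For $i\in\mathcal O$ and $j\le m$, we have $q^{-j}d_{ij}\le\delta_*/2$. For $j>m$, we have $q^{-j}\le\delta$ if $m<J$, and $q^{-j}\le q^{-J}/2\le\delta_*/2$ if $m=J$. Thus $\mathcal O\subseteq\{i:b_i\le\delta_*/2\}$.

The definition of $\delta_*$ gives $|\mathcal O|<4\delta_*^{-2}$. The divergence is therefore at most $Cc'^2$, while the targets differ by $c'\delta$. Le Cam's bound proves (i).

(ii) The eigenvalue condition and $|x_i|\le L$ imply the following for every unit vector $e$. Among the subjects with $b_i\le\delta_*$, a proportion at least $\epsilon/(2L^2)$ have $(x_i^Te)^2\ge\epsilon/2$. Lemma A.4 therefore applies when $\delta_*$ is small.

If $\delta_*$ is bounded below, the estimator 0 suffices. Indeed, $|x_i^Ta_q-\log t_q|\le\log L$ and the eigenvalue condition give $|a_q|\le C$. □

For Setting V, it remains to count the relevant clusters.

**Lemma A.7.** *Let $B\subseteq[0,1]^D$ be measurable, let $m\ge0$ be bounded, and let $0<\varepsilon_1\le\dots\le\varepsilon_m$. Let $\mathcal N$ count the design points in $B$ that have at least $j$ other design points within sup-norm distance $\varepsilon_j$, for every $j\le m$. For large $n$,*

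$$E\mathcal N\asymp n\operatorname{vol}(B)\prod_{j\le m}\min(1,n\varepsilon_j^D),\qquad\operatorname{var}(\mathcal N)\le CE\mathcal N .$$

**Proof.** Condition on a given design point. For the upper bound on the mean, take a union bound over the identities of its successive nearest neighbours, using only those $j$ with $n\varepsilon_j^D<1$.

For the lower bound, divide the other subjects into $m$ nearly equal groups. Require group $j$ to contain a point within distance $\varepsilon_j$. These events are independent and have probabilities at least $c\min(1,n\varepsilon_j^D)$.

Let $\mathcal N_l\le\mathcal N$ be the count after deleting subject $l$. A counted subject $i\ne l$ is lost only if, for some $j$, it has exactly $j$ neighbours within $\varepsilon_j$ and $l$ is one of them. It follows that

$$\sum_l(\mathcal N-\mathcal N_l)\le(1+m^2)\mathcal N.$$

The $\varepsilon_j$-ball about $z_l$ is covered by $2^D$ cubes of diameter $\varepsilon_j$, each containing at most $j+1$ such subjects. Hence $\mathcal N-\mathcal N_l\le C$. The Efron–Stein inequality, $\operatorname{var}(\mathcal N)\le E\sum_l(\mathcal N-\mathcal N_l)^2$, gives the result. □

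**Proof of Theorem 2.** Put $\delta=\delta_n$, $h=\delta^{1/\gamma}$ and $y_j=n(\delta q^j)^{D/\alpha}$. Fix $J$ with $q^J\ge n$. By (3.1), $\delta\to0$ and $q^J\delta\ge1$. Equation (1.2) reads

$$nh\prod_{j\ge1}\min(1,y_j)=\delta^{-2}.\tag{A.7}$$

*Upper bound.* The entries of $R$ are linearly independent polynomials in $(x_1,\dots,x_p,v)\in[0,1]^p\times[-1,1]$. By compactness, this domain has a fixed finite partition into boxes such that, for every unit vector $e$, $|R^Te|\ge c$ throughout at least one box.

Apply Lemma A.7 to the part of the window corresponding to each box, with $\varepsilon_j=(\delta q^j)^{1/\alpha}$ for $j<J$. By (A.7) and Chebyshev's inequality, with probability tending to one each box contains at least $c\delta^{-2}$ subjects with $b_i\le\delta$. Lemma A.4 gives $\mathcal R\le C\delta$.

*Lower bound.* Let $m=\max[1,\#\{j\ge1:y_j<1\}]$, so that $m\le J$. We claim that

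$$\delta^{1/2}\le q^{1-m}.\tag{A.8}$$

This is clear for $m=1$. For $m\ge2$, (A.7) gives $y_2\ge1/n$. Since the sequence $y_j$ is geometric, $y_{2m-2}=y_m^2/y_2\le n$, which is equivalent to (A.8).

Choose a smooth function $\varphi$ supported on $[-1,1]$ with $\varphi(0)=1$. For any chosen entry $x_l$ of $x$, put

$$\psi(z)=c'\delta\,x_l\,\varphi\{(u-u_0)/h\}.\tag{A.9}$$

Since $\delta=h^\gamma$, the coefficient function has the required smoothness when $c'$ is small. Because $\alpha\le1$ and $\gamma\ge2\alpha$,

$$|\psi(z)-\psi(z')|\le Cc'\delta h^{-\alpha}\omega(z,z')\le Cc'\delta^{1/2}\omega(z,z').$$

By (A.8), Lemma A.6 applies, and both priors lie in the composite submodel.

Lemma A.7 and (A.7) show that, with probability tending to one, the window contains at most $C\delta^{-2}$ members of $\mathcal O$. The divergence is then at most $Cc'^2$, and the targets differ by $c'\delta$. Hence $\mathcal R^c\ge c\delta$. □

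**Proof of Theorem 3.** *Part (i) for $\kappa>0$.* Taking logarithms in (1.2) shows that $-\log\delta_n/\log n$ converges to the unique root $\rho$ of

$$(2+1/\gamma)\rho+\sum_{j\ge1}\Bigl\{\frac D\alpha(\rho-j\kappa)-1\Bigr\}_+=1.\tag{A.10}$$

The terms inside the braces decrease in $j$. The sum of their positive parts is therefore the maximum of their partial sums. Replacing it by the $m$th partial sum gives the root $\rho_m(\kappa)$, so $\rho=\inf_m\rho_m(\kappa)$. Theorem 2 completes this case.

*Part (i) for $\kappa=0$.* The number $1/\rho_m(0)$ is a weighted average of $2+1/\gamma$ and $D/\alpha$, with weights $1$ and $m$. This gives the stated value of $\rho(0)$.

For the upper bound, take $K=1$ and $\delta=(\log n)^2n^{-\rho(0)}$. Partition $[0,1]^D$ into equal cubes of volume of order $(\log n)^2/n$. With probability tending to one, each cube contains at least $c(\log n)^2$ subjects.

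The cubes have $\omega$-diameter at most $C\delta$ and side length $o(h)$. Make a team from the subjects of each cube inside the window. Then $N\asymp nh/(\log n)^2\ge c\delta^{-2}$, and the leaders' Gram matrix is bounded below by Riemann approximation. The second part of Lemma A.1 and Lemma A.3 give $\mathcal R\le C\delta$.

For the lower bound, use (A.9) twice. First take $m=1$ and $\delta=n^{-\gamma/(2\gamma+1)}$. With probability tending to one, the window contains at most $C\delta^{-2}$ subjects, so $\mathcal R^c\ge c\delta$.

Next take $\delta=n^{-\alpha/D-\epsilon}$, where $\epsilon>0$ is arbitrary, and fix $m$ with $m\epsilon D/\alpha>1$. Since $q=n^{o(1)}$, (A.8) holds for large $n$. Lemma A.7 gives

$$E|\mathcal O|\le n^{1-m\epsilon D/\alpha+o(1)}\to0.$$

Thus the two data laws coincide with probability tending to one, and again $\mathcal R^c\ge c\delta$.

*Part (ii).* The term $j=m+1$ in (A.10) vanishes at the root if and only if the left side of (A.10) is at least 1 at $\rho=\alpha/D+(m+1)\kappa$. Substitution shows that this is equivalent to $\kappa\ge\kappa_m$. The numbers $\kappa_m$ decrease strictly to zero, which proves (ii).

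*Part (iii).* Sufficiency follows from Theorem 2 and (3.1). For necessity, pass to a subsequence on which $qn^{-\kappa_0}\to0$ and $\log q/\log n$ converges. If the limit is zero, apply (i).

Otherwise Theorem 2 applies. For every fixed $B$, the first factor of the product in (1.2) tends to zero at $\delta=Bn^{-\gamma/(2\gamma+1)}$. The left side of (1.2) then tends to zero as well. Hence $\delta_nn^{\gamma/(2\gamma+1)}\to\infty$ along the subsequence. □
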